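# Efficient Supervisors for Intersection Collision Avoidance: An Approximation Bound in Terms of Acceleration Instead of Maximum Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study collision avoidance at an intersection with one conflict area. The vehicles have order-preserving dynamics and bounded uncertainty, and some of them are uncontrolled. The polynomial-time supervisor of Ahn, Rizzi, Colombo, and Del Vecchio overrides the drivers only if no input keeps the vehicles apart in an intersection inflated to length $\theta v_{\max}$, where $\theta$ is the largest crossing time. We design a polynomial-time supervisor that retains this guarantee and adds a second one. If accelerations are bounded by $a$, the new inflated length is $O(\ell+a\theta^2)$, where $\ell$ is the length of the intersection plus the position uncertainty at entry. Without an acceleration bound, $\theta$ can still be replaced by a constant multiple of each vehicle's own largest crossing time. Unless P = NP, the order $\min\{\theta v_{\max},\ell+a\theta^2\}$ is the best possible in terms of these four parameters. The constants are explicit but large, so the gain is asymptotic.

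## 1 Introduction

A supervisor at a road intersection leaves the drivers in control for as long as a collision can still be prevented. At every step it must therefore decide whether a safe input signal exists. Colombo and Del Vecchio (2012) translated this verification problem into a scheduling problem and proved it NP-hard. They also gave a polynomial-time approximation, which reserves equal time for all vehicles and applies the algorithm of Garey et al. (1981).

Later work broadened the model. Bruni et al. (2013) included measurement errors and disturbances, and Colombo and Del Vecchio (2015) included rear-end collisions. De Campos et al. (2018) optimized the overriding input. Ahn and Del Vecchio (2018) treated several conflict areas through mixed integer programs, and Ahn and Colombo (2020) developed an approach based on abstractions.

The closest result to ours is that of Ahn et al. (2016), who allow both uncertainty and uncontrolled vehicles. By their Theorems 3 and 4, a polynomial-time test either finds a safe input or shows that none exists when the intersection of each controlled vehicle $j$ is inflated to length

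$$\theta\, v_{j,\max}. \tag{1}$$

Here $\theta=\max_j\theta_j$, and $\theta_j$ is the largest crossing time of vehicle $j$. To our knowledge, the order of this bound has not been improved for their model. The bound multiplies the slowest crossing by the highest speed, so it can exceed the size of the intersection by an arbitrary factor.

In this paper, we prove the same statement for the inflated length

$$\min\{42\,\theta_jv_{j,\max},\ \ 85\,\ell_j+5400\,a_j\theta_j\theta\}. \tag{2}$$

Here $\ell_j$ is the length of the intersection plus the position uncertainty at entry, and $a_j\in(0,\infty]$ bounds the acceleration. Our test also retains guarantee (1). It goes beyond the earlier result in that 1) the first term of (2) does not depend on the other vehicles, 2) the second term does not contain the maximum speed, and 3) under common bounds on the parameters, (2) has optimal order unless P = NP. For fleets with comparable top speeds and accelerations, (2) is a constant multiple of $\max_j\ell_j$.

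The proof uses scheduling with resource augmentation. For nonpreemptive jobs with fixed lengths and completion deadlines, Bansal et al. (2007) obtained a polynomial-time algorithm with a constant speed-up, and Im et al. (2015) obtained speed-up $2+\varepsilon$ in quasi-polynomial time. These results do not apply directly here. Our process times depend on the start time. Moreover, our deadlines restrict the *start* of a job, so shortening a job need not give it any room to move.

Two ingredients are borrowed. Cutting time at landmarks and treating the pieces as unrelated machines comes from work on speed scaling (Antoniadis and Huang 2013; Huang and Ott 2014). The assignment is rounded as in Lenstra et al. (1990) and Shmoys and Tardos (1993). We add a treatment of jobs that run past their start deadlines, and an estimate of how much the entry speed can vary with the entry time.

Sections 2 and 3 give the model and the problems. Section 4 solves them, and Section 5 proves the lower bound. The lemmas are proved in the Appendix.

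## 2 System Definition

### 2.1 Intersection model

There are $n$ vehicles on separate paths through one conflict area. On path $i$, this area is the interval $(\alpha_i,\beta_i)$. The set of controlled vehicles is $\mathcal C$.

### 2.2 Vehicle model

Vehicle $i$ has state $x_i=(y_i,v_i)$, consisting of a position and a speed $v_i\in[v_{i,\min},v_{i,\max}]$. It obeys

$$\dot x_i=F_i(x_i,u_i,d_i).$$

Inputs $u_i$ and disturbances $d_i$ are piecewise continuous signals, with values in $[u_{i,\min},u_{i,\max}]$ and in a compact box, respectively. For an uncontrolled vehicle, we count the driver's input as part of the disturbance.

**Assumption 1.** The state $x_i(t)$ is componentwise non-decreasing in the initial state, the input, and the disturbance, and it depends continuously on them.

**Assumption 2.** Every vehicle satisfies $\dot y_i\ge0$. Under the minimal disturbance, every controlled vehicle satisfies $\dot y_j\le v_{j,\max}$.

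This is the setting of Ahn et al. (2016). We have made explicit two properties used in their proofs, namely continuity in the uncertain data and the upper bound on $\dot y_j$.

A number $a_j>0$ is an *acceleration bound* for $j\in\mathcal C$ if $\dot y_j=v_j+d_{y,j}$, with $d_{y,j}$ a component of $d_j$, and $|\dot v_j|\le a_j$ along all trajectories. Both vehicle models tested by Ahn et al. (2016) have such a bound. If there is none, we put $a_j=\infty$.

### 2.3 The state estimation

The initial state is known to lie in a box. Let $y_i^-(t,u_i)$ be the position reached from its lower corner under the minimal disturbance. Let $y_i^+(t,u_i)$ be the position reached from its upper corner under the maximal disturbance. By Assumption 1 and the intermediate value theorem, the possible positions at time $t$ form exactly the interval $[y_i^-,y_i^+]$.

## 3 Problem Statement

For exit positions $\beta'_i\ge\beta_i$, the Bad set $B(\beta')$ consists of the position vectors with $y_i\in(\alpha_i,\beta_i')$ and $y_j\in(\alpha_j,\beta_j')$ for some $j\in\mathcal C$ and $i\ne j$. The true Bad set is $B=B(\beta)$. An input signal *avoids* a set if it keeps the positions outside that set at all times, for all disturbances and all initial states in the box.

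The *occupancy* of vehicle $i$ is the open, possibly empty, interval

$$O_i(u_i,\beta_i')=\{t>0:\ y_i^+(t,u_i)>\alpha_i,\ \ y_i^-(t,u_i)<\beta_i'\}.$$

The uncertainties of different vehicles are independent. Hence an input avoids $B(\beta')$ if and only if the occupancy of each controlled vehicle is disjoint from all other occupancies.

Some inputs can be fixed in advance. If $y_j^+(0)>\alpha_j$, the input $u_{j,\max}$ gives the smallest occupancy by inclusion. If $y_j^+(t,u_{j,\min})\le\alpha_j$ for all $t$, the input $u_{j,\min}$ gives an empty occupancy. We fix these inputs and let $\mathcal M$ be the set of the remaining controlled vehicles. The occupancies of the vehicles outside $\mathcal M$, with $\beta'=\beta$, are the *idle-times*. Their union is $\mathcal I$.

**Definition 1.** For $j\in\mathcal M$, the release time and the deadline are

$$R_j=\min\{t:y_j^+(t,u_{j,\max})=\alpha_j\},\qquad D_j=\max\{t:y_j^+(t,u_{j,\min})=\alpha_j\}.$$

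For $T$ in the *window* $[R_j,D_j]$, the process time $P_j(T)$ is the least $P$ such that some input $u$ gives $y_j^+(T,u)=\alpha_j$ and $y_j^-(T+P,u)=\beta_j$. Further,

$$\theta_j=\sup_TP_j(T),\qquad\theta=\max_{j\in\mathcal M}\theta_j,\qquad \ell_j=\sup_{T,u}\{\beta_j-y_j^-(T,u):y_j^+(T,u)=\alpha_j\}.$$

Following Ahn et al. (2016), we assume that the minimum defining $P_j(T)$ is attained and that $\theta<\infty$. We also count arithmetic operations and single-vehicle computations as elementary steps. These computations return $R_j$, $D_j$, an occupancy, an input attaining $P_j(T)$, or the supremum of $P_j$ over an interval. Their algorithm takes this supremum over whole windows, and ours takes it over subintervals as well.

For $j\in\mathcal M$, define

$$\hat\beta_j=\alpha_j+\theta v_{j,\max},\qquad \tilde\beta_j=\alpha_j+\min\{42\,\theta_jv_{j,\max},\ 85\,\ell_j+5400\,a_j\theta_j\theta\}. \tag{3}$$

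Both are at least $\beta_j$. For the other vehicles, put $\hat\beta_i=\tilde\beta_i=\beta_i$. The earlier inflated Bad set is $\hat B=B(\hat\beta)$, and the new one is $\tilde B=B(\tilde\beta)$.

**Problem 1 (Supervisor-design).** Design a supervisor with time step $\tau$ that always returns an input and keeps the system outside $B$. It must accept the drivers' desired input whenever some continuation of that input avoids $\tilde B$, or some continuation avoids $\hat B$. Both sets are computed from the state estimation predicted under the desired input.

**Problem 2 (Verification).** Given a state estimation, return either *yes*, with an input that avoids $B$, or *no*. The answer *no* is allowed only if no input avoids $\tilde B$ and no input avoids $\hat B$.

## 4 Approximate solutions

### 4.1 Padded Inserted Idle-Time scheduling problem

We regard the vehicles in $\mathcal M$ as jobs. A schedule chooses $T_j\in[R_j,D_j]$ for every job. It is *feasible* if the intervals $(T_j,T_j+P_j(T_j))$ are disjoint from one another and from $\mathcal I$. It is *padded* if the same holds for the intervals $(T_j,T_j+42P_j^*(T_j))$, where

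$$P_j^*(T)=\sup\{P_j(T'):T'\in[R_j,D_j],\ |T'-T|\le42\theta\}.$$

Our aim is to find a feasible schedule whenever a padded one exists. In this subsection, the $P_j$ may be arbitrary functions with values in $(0,\theta]$. Two intervals *overlap* if their intersection has positive length.

**Long windows.** Suppose that $[R_j,D_j]\setminus\mathcal I$ contains an interval of length $2n\theta$. Divide it into $2n$ equal pieces. In any feasible schedule of the other jobs, each job overlaps at most two pieces, so one piece remains free for $j$. We set all such jobs aside and insert them one at a time at the end. Below, "job" refers to the remaining ones.

**Zones.** Let

$$G=\bigcup_j[R_j,D_j+42\theta]\setminus\mathcal I.$$

This closed set contains every interval of a padded schedule. Since $\mathcal I$ has at most $n$ components, $G$ has $O(n)$ components and total length $O(n^3\theta)$.

Divide each component $[g,g']$ of $G$ from left to right into *zones* $[\lambda,\lambda']$, starting at $\lambda=g$ and using the rule

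$$\lambda'=\min\big(\{g',\lambda+18\theta\}\cup\{D_k:R_k>\lambda\}\big). \tag{4}$$

There are $O(n^3)$ zones. Every zone and every job $k$ satisfy

$$R_k\le\lambda\quad\text{or}\quad D_k\ge\lambda'. \tag{5}$$

If the zone $Z=[\lambda,\lambda']$ meets the window of $j$, let

$$p_{jZ}=\sup\{P_j(T):T\in[\lambda,\lambda'+6\theta]\cap[R_j,D_j]\}.$$

**Tails and options.** A job will be represented either by an interval that begins at its deadline or by an interval inside its window.

Suppose that $\lambda\le D_j<\lambda'$ for a zone $Z=[\lambda,\lambda']$, and that $K_j=[D_j,D_j+6p_{jZ}]$ lies in $G$. Then $K_j$ is the *tail* of $j$. Otherwise, $j$ has no tail.

Let $E$ be the set of endpoints of all zones, windows, and tails. An *option* of $j$ is a closed interval $W$ with endpoints in $E$ such that, for some zone $Z$,

$$W\subseteq Z\cap[R_j,D_j],\qquad |W|\ge q_{jW}:=18p_{jZ}.$$

**Linear program.** There is a variable $\xi_{jW}\ge0$ for each option and a variable $\zeta_j\ge0$ for each tail. If $j$ has no tail, put $\zeta_j=0$. Write $\langle s\rangle$ for $s$ rounded down to a multiple of $1/(12n)$. The constraints are

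$$\zeta_j+\sum_W\xi_{jW}=1, \tag{6}$$

$$\sum_j\sum_{W\subseteq J}\big\langle q_{jW}/|J|\big\rangle\,\xi_{jW}\le1, \tag{7}$$

$$\zeta_i+\zeta_j\mathbf 1[K_j\text{ overlaps }K_i]+\sum_{W\text{ overlaps }K_i}\xi_{jW}\le1. \tag{8}$$

We impose (6) for every job, (7) for every closed interval $J$ with distinct endpoints in $E$, and (8) for all $i\ne j$ such that $i$ has a tail. Because of the rounding, the bit length of this program is polynomial in $n$ alone.

**Lemma 1.** *If a padded schedule exists, then (6)–(8) have a solution.*

**Lemma 2.** *From a solution of (6)–(8), one can compute in polynomial time a set $S$ of jobs with tails and, for each $j\notin S$, a zone $Z(j)$, a slot $[r_j,b_j]\subseteq Z(j)$, and a number $D_j'$, such that:*

1. *no two tails of jobs in $S$ overlap, and no two slots overlap;*
2. *$b_j-r_j=\frac65p_{jZ(j)}$ and $R_j\le r_j<b_j\le D_j'\le D_j$;*
3. *no $D_j'$ is interior to the tail of a job in $S$.*

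Slots may still overlap tails. The next lemma resolves these conflicts.

**Lemma 3.** *From the output of Lemma 2, one can compute a feasible schedule in polynomial time.*

The three lemmas are proved in the Appendix. Procedure PADDED solves (6)–(8), applies Lemmas 2 and 3, and inserts the jobs that were set aside. It reports failure if the program has no solution.

**Theorem 1.** *Procedure PADDED takes a number of steps polynomial in $n$. Every schedule that it returns is feasible, and it returns one whenever a padded schedule exists.*

*Proof.* A padded schedule remains padded when jobs are set aside, so Lemma 1 shows that the program is then solvable. The program has polynomial size and can be solved in polynomial time. Lemmas 2 and 3 turn any solution into a feasible schedule, and inserting the jobs with long windows preserves feasibility. ∎

### 4.2 Efficient verification

The following lemma, also proved in the Appendix, connects padding in time with inflation in space. Its idea is that a vehicle that can enter quickly at time $T$ can also enter quickly at nearby times in its window. A large value of $P_j^*(T)$ therefore limits the entry speed at time $T$ under every input.

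**Lemma 4.** *Let $j\in\mathcal M$, let $u$ be any input of vehicle $j$, and let $T=\max\{t:y_j^+(t,u)=\alpha_j\}$. Then $T\in[R_j,D_j]$ and*

$$(T,T+42P_j^*(T))\subseteq O_j(u,\tilde\beta_j).$$

To retain the earlier guarantee, we use one known result. When all process times equal $\theta$, one can decide in polynomial time whether a feasible schedule exists, and find one if it does. This is the algorithm of Garey et al. (1981), extended to idle-times in Lemma 1 of Ahn et al. (2016).

**Algorithm 1** (procedure VERIFY).

1. If the idle-time of a controlled vehicle meets another idle-time, return *no*. Otherwise, if $\mathcal M=\emptyset$, return *yes* with the fixed inputs.
2. Look for a feasible schedule with all process times replaced by $\theta$.
3. If there is none, run PADDED.
4. If either step gives a schedule, return *yes* with the fixed inputs and inputs attaining $P_j(T_j)$. Otherwise, return *no*.

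**Theorem 2.** *Under Assumptions 1 and 2 and the conventions of Section 3, VERIFY solves Problem 2 in a number of steps bounded by a polynomial in $n$ alone. In particular, if it returns no, then no input avoids the Bad set with exit positions*

$$\tilde\beta_j=\alpha_j+\min\{42\,\theta_jv_{j,\max},\ 85\,\ell_j+5400\,a_j\theta_j\theta\},\qquad j\in\mathcal M,$$

*and all other exit positions unchanged.*

*Proof.* The running time follows from Theorem 1 and the result just cited.

A schedule found in step 2 or 3 is feasible. An input attaining $P_j(T_j)$ has its occupancy inside $(T_j,T_j+P_j(T_j))$. Together with the check in step 1, this shows that every returned input avoids $B$.

Now suppose that an input avoids $\tilde B$. Each idle-time is contained in the occupancy of the same vehicle under this input, so step 1 does not return *no*. By Lemma 4, the entry times $T_j$ of the vehicles in $\mathcal M$ form a padded schedule. Theorem 1 then shows that the answer is *yes*.

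Suppose instead that an input avoids $\hat B$. Step 1 again does not return *no*. By Assumption 2, $(T_j,T_j+\theta)\subseteq O_j(u_j,\hat\beta_j)$ for all $j\in\mathcal M$, so step 2 succeeds. ∎

For a fleet of similar vehicles, the new bound involves only a length and a ratio of accelerations.

**Corollary 1.** *Suppose that every $j\in\mathcal M$ satisfies $\ell_j\le\ell$, $a_j\le a<\infty$, and $v_{j,\max}\le V$. Suppose also that, for some $\kappa\ge1$, the maximal input and minimal disturbance give $\dot v_j\ge a/\kappa$ whenever $\dot y_j\le V/2$. Then $\tilde\beta_j-\alpha_j\le11000\,\kappa\ell$.*

*Proof.* Let $j$ enter at time $T$ and apply the maximal input from then on. At time $T+s$, we have $\dot y_j^-\ge\min\{as/\kappa,V/2\}$, which is a concave function of $s$. During the time $P=P_j(T)$, the position $y_j^-$ advances by at most $\ell$. Hence

$$\tfrac P2\min\{aP/\kappa,V/2\}\le\ell.$$

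Taking the supremum over $j$ and $T$ gives $a\theta^2\le2\kappa\ell$ or $\theta V\le4\ell$. In either case, (3) gives the claim. ∎

For example, take $\ddot y=u\in[-1,1]$ with the speed limited to $[1,V]$, no uncertainty, and the intersection $(0,1)$. Let $V\ge2$, and let one approaching vehicle have speed 1. Then $\sqrt3-1\le\theta\le1$. Thus $\hat\beta_j>0.73V$, whereas $\tilde\beta_j\le5485$ for every $V$.

The size of the constants limits this gain. The inequality $\tilde\beta_j<\hat\beta_j$ requires $\theta>42\theta_j$ or $v_{j,\max}>5400a_j\theta_j$. We do not claim a numerical improvement for the scenarios simulated by Ahn et al. (2016).

### 4.3 Efficient supervisor

The supervisor keeps a safe input in reserve, as those of Bruni et al. (2013) and Ahn et al. (2016) do.

**Algorithm 2** (one step of the supervisor).

1. Compute the box $X_{\mathrm{pred}}$ whose corners are the two extreme states reached after time $\tau$ under the desired input.
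2. If the desired input avoids $B$ during this step and VERIFY returns *yes* on $X_{\mathrm{pred}}$, apply the desired input and store the signal returned by VERIFY.
3. Otherwise, apply the stored signal for time $\tau$ and store its remainder.
4. Intersect the box predicted under the applied input with the next measurement box to obtain the next state estimation.

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose that the initially stored signal avoids $B$. Then Algorithm 2 solves Problem 1.*

*Proof.* The extreme trajectories from a predicted box continue those from the current box, and they determine the occupancies. Hence a signal avoids a Bad set if and only if it does so during the first step and its remainder does so from the predicted box. Shrinking the box preserves avoidance.

By induction, the state estimation always contains the true state, and the stored signal always avoids $B$. The supervisor is therefore safe and non-blocking.

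If a continuation of the desired input avoids $\tilde B$ or avoids $\hat B$, then the first step is safe and the remainder avoids the same set from $X_{\mathrm{pred}}$. By Theorem 2, the desired input is accepted. ∎

## 5 Lower bound

Fix positive rationals $\ell,a,\bar\theta,V$. Consider the instances in which every $j\in\mathcal M$ satisfies

$$\ell_j\le\ell,\qquad a_j\le a,\qquad\theta_j\le\bar\theta,\qquad v_{j,\max}\le V. \tag{9}$$

Put $M=\min\{\bar\theta V,\ell+a\bar\theta^2\}$. On these instances, Theorem 2 moves each exit position by at most $5400M$. We show that the order $M$ is necessary.

We reduce from restricted assignment with interval restrictions. There are machines $1,\dots,m$. Job $j$ has a size $s_j\in\{1,\dots,N\}$ and must be assigned to a machine in $\{f_j,\dots,g_j\}$. For an absolute constant $N$, it is NP-hard to decide whether some assignment gives every machine a total size of at most $N$. This is what the reductions of Maack and Jansen (2020) and Maack et al. (2022, Section 3.3) establish.

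**Theorem 4.** *There is an absolute constant $\eta>0$ with the following property. For all positive rationals $\ell,a,\bar\theta,V$, it is NP-hard to distinguish between the following cases on instances satisfying Assumptions 1 and 2 and (9):*

1. *some input avoids the Bad set in which the exit position of every controlled vehicle is increased by $\eta M$;*
2. *no input avoids $B$.*

*Proof.* Replace $\ell$ by $\min\{\ell,\bar\theta V/2\}$, which decreases $M$ by a factor of at most two. Choose units of length and time so that $\ell=\bar\theta=2N$. Then $V\ge2$. Put

$$\delta=\frac1{12N},\qquad t_0=\frac{8Nm}{\min\{\delta,a\}},\qquad t_i=t_0+2Ni.$$

Machine $i$ corresponds to the interval $A_i=[t_i,t_i+N+\frac12]$. For $i=1,\dots,m$, introduce an uncontrolled vehicle of constant unit speed with idle-time $(t_i+N+\frac12,t_{i+1})$.

For job $j$, put

$$R_j=t_{f_j},\qquad D_j=t_{g_j}+N+\tfrac12,\qquad \mu_j=2(D_j-R_j)/D_j^2.$$

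Introduce a controlled vehicle with no uncertainty, intersection $(0,s_j)$, initial state $(-R_j,1)$, and dynamics

$$\dot y=v,\qquad\dot v=u\,\chi(v-\tfrac12)+a\,\chi(y-s_j)\,\chi(V-v),\qquad u\in[-\mu_j,0],$$

where $\chi(x)=\min\{1,\max\{0,x/\delta\}\}$.

This vector field is Lipschitz and leaves the speed interval $[\frac12,V]$ invariant. Moreover, $\dot y$ is non-decreasing in $v$, and $\dot v$ is non-decreasing in $y$ and $u$. Assumption 1 follows from Kamke's comparison theorem, and Assumption 2 is immediate.

We have

$$\mu_j(D_j+2N)\le4(D_j-R_j)/D_j\le8Nm/t_0=\min\{\delta,a\}.$$

The two terms of $\dot v$ have opposite signs, so $|\dot v|\le a$. Also, $v\ge1-\delta$ up to time $D_j+2N$, and $v\le1$ until the vehicle reaches $s_j$. The extreme inputs therefore give the entry times $R_j$ and $D_j$. Every crossing takes between $s_j$ and $s_j(1+2\delta)\le2N$ units of time. Thus (9) holds.

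Suppose that an input avoids $B$. The occupancy of vehicle $j$ has length at least $s_j$ and lies in some $A_i$ with $f_j\le i\le g_j$. The occupancies are disjoint and the sizes are integers. This gives an assignment with all loads at most $N$.

Conversely, suppose that such an assignment exists. Give the jobs of machine $i$ consecutive intervals of lengths $s_j(1+2\delta)+4\delta$. Their total length is at most $N+6N\delta=N+\frac12$, so they fit in $A_i$. Let each vehicle enter at the start of its interval and use $u=0$ afterwards.

When the vehicle reaches $s_j$, at least $4\delta$ of its interval remains. It passes $s_j+\delta$ within time $2\delta$. After a further time $\delta$, its speed is at least $\min\{\frac12+a\delta,V/2\}$. During the remaining time, it travels at least

$$\delta\min\{\tfrac12+a\delta,V/2\}\ \ge\ \frac{\min\{2N+4N^2a,\ 2NV\}}{576N^4}=\frac{M}{576N^4}.$$

Hence case 1 holds with $\eta=1/(1152N^4)$ for the original value of $M$. The construction takes polynomial time. ∎

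In summary, unless P = NP, the best inflation that polynomial-time verification can guarantee throughout the class (9) lies between $\eta M$ and $5400M$. The reduction uses position-dependent acceleration and narrow input ranges. The model permits both, but smaller classes of vehicles may admit better bounds.

## 6 Conclusions

We have given a polynomial-time supervisor for a single conflict area whose approximation bound, for vehicles of bounded acceleration, does not contain the maximum speed. It handles measurement errors, disturbances, and uncontrolled vehicles, and it retains the guarantee of Ahn et al. (2016). Under common bounds on the four parameters, its order is optimal unless P = NP.

The constants in the upper and lower bounds are far apart, and the upper ones would have to be much smaller to matter in ordinary traffic. We also do not know whether $a_j\theta_j\theta$ can be replaced by $a_j\theta_j^2$ when the vehicles have very different crossing times.

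## Appendix

### Proof of Lemma 1

Fix a padded schedule and a job $j$, and write $p^*=P_j^*(T_j)\le\theta$. We select an interval $I_j$ inside $[T_j,T_j+42p^*]\subseteq G$.

*Case 1: $D_j\le T_j+36p^*$.* The point $D_j$ lies in $[T_j,T_j+42p^*)$. Hence some zone $Z=[\lambda,\lambda']$ satisfies $\lambda\le D_j<\lambda'$. The supremum defining $p_{jZ}$ ranges over a subset of $[T_j-18\theta,T_j+36\theta]$, so $p_{jZ}\le p^*$. It follows that $K_j\subseteq[T_j,T_j+42p^*]$, and $j$ has a tail. Put $I_j=K_j$ and $\zeta_j=1$.

*Case 2: $D_j>T_j+36p^*$.* Take the zone $[\lambda,\lambda']$ with $\lambda\le T_j<\lambda'$. If $\lambda'\ge T_j+18p^*$, let $Z$ be this zone and put $t=T_j$. Otherwise, $\lambda'$ is interior to the padded interval, so there is a next zone $Z=[\lambda',\lambda'']$, and we put $t=\lambda'$.

In the latter case, we claim that $\lambda''\ge\lambda'+18p^*$. If not, $\lambda''$ is also interior to the padded interval. It is then neither the end of a component of $G$ nor equal to $\lambda'+18\theta$. By (4), $\lambda''=D_k$ for a job with $R_k>\lambda'>T_j$. Thus $k\ne j$, and $T_k$ is interior to the padded interval of $j$. This is a contradiction.

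For either choice of $Z$, we have $[t,t+18p^*]\subseteq Z\cap[R_j,D_j]$. The supremum defining $p_{jZ}$ ranges over a subset of $[T_j-18\theta,T_j+42\theta]$, so $p_{jZ}\le p^*$. Put $I_j=[t,t+18p_{jZ}]$, and let $W_j$ be the smallest closed interval with endpoints in $E$ that contains $I_j$. The endpoints of $Z\cap[R_j,D_j]$ belong to $E$, so $W_j$ is an option. Put $\xi_{jW_j}=1$.

Set all other variables to zero. Then (6) holds. The intervals $I_j$ do not overlap, and $|I_j|=q_{jW_j}$ in Case 2, which gives (7). If $\zeta_i=0$, then (8) follows from (6). If $\zeta_i=1$, every other $I_j$ lies on one side of $K_i$. So does $W_j$, because the endpoints of $K_i$ belong to $E$. This proves (8). ∎

### Proof of Lemma 2

The variables $\xi_{jW}$ sum to at most $n$. Hence (7) gives

$$\sum_j\sum_{W\subseteq J}q_{jW}\xi_{jW}\le\tfrac{13}{12}|J|. \tag{10}$$

This holds for every closed interval $J$, since shrinking $J$ to have endpoints in $E$ does not change the sum.

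*Step 1: selecting tails.* Let $S=\{i:\zeta_i>\frac12\}$. By (8), the tails of these jobs do not overlap.

Consider $j\notin S$. If $D_j$ is interior to $K_i$ for some $i\in S$, put $D_j'=D_i$ and discard the options of $j$ that overlap $K_i$. The tail of $j$, if it exists, also overlaps $K_i$. By (6) and (8), the retained options therefore have total weight at least $\zeta_i>\frac12$. If there is no such $i$, put $D_j'=D_j$ and retain all options. Their weight is $1-\zeta_j\ge\frac12$.

In both cases, the retained options lie in $[R_j,D_j']$, and property 3 holds.

*Step 2: dividing zones into cells.* Cut a zone $[\lambda,\lambda']$ at $D_i$ if $i\in S$, $D_i$ is interior to the zone, and $\lambda'$ is interior to $K_i$. Each zone is cut at most once, because the selected tails do not overlap. The resulting pieces, together with the uncut zones, are the *cells*.

No cell has both $R_j$ and $D_j'$ in its interior. Indeed, suppose that a cell of the zone $[\lambda,\lambda']$ does. By (5), $D_j\ge\lambda'>D_j'$. Hence $D_j'=D_i$ for some $i\in S$ whose tail has $D_j$ in its interior. Then $\lambda'$ is interior to this tail as well, so the zone was cut at $D_j'$. This is a contradiction.

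If a retained option $W$ is cut, let $W'$ be a longer one of its two parts. Otherwise, let $W'=W$. Each $W'$ lies in one cell $Y$, and

$$q_{jW}\le|W|\le2|Y|. \tag{11}$$

Let $J$ be a closed subinterval of $Y$. If $W'\subseteq J$ and $W'\ne W$, then the cut point of the zone is an endpoint of $J$, and $W$ lies in the union of $J$ and its reflection in that point. Thus all $W$ with $W'\subseteq J$ lie in one interval of length $2|J|$. By (10),

$$\sum_{j\notin S}\sum_{W'\subseteq J}q_{jW}\xi_{jW}\le\tfrac{13}6|J|. \tag{12}$$

*Step 3: assigning jobs to cells.* Call a retained option of $j$ *initial* if its cell has $R_j$ in its interior, *final* if its cell has $D_j'$ in its interior, and *inner* otherwise. By Step 2, these three classes are disjoint. All initial options of $j$ share one cell, and so do all final options. The cell of an inner option lies in $[R_j,D_j']$.

For each $j\notin S$, keep one class of weight at least $\frac16$ and rescale its weights to sum to one. We call the job initial, final, or inner accordingly. With the new weights, (12) holds with right-hand side $13|J|$.

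We now use the rounding theorem of Lenstra et al. (1990), in the form given by Shmoys and Tardos (1993). Suppose that jobs with machine-dependent sizes are fractionally assigned to machines. Then one can, in polynomial time, assign each job to a machine on which it has positive weight, so that each load increases by at most the largest size having positive weight on that machine.

Take the cells as machines, with size $18p_{jZ}$ for job $j$ on a cell of zone $Z$. By (11) and the rescaled (12), the rounded load of each cell $Y$ is at most $13|Y|+2|Y|=15|Y|$.

*Step 4: placing slots.* Give each job a slot whose length is one fifteenth of its size, that is, $\frac65p_{jZ}$. The slots assigned to a cell $Y=[c,c']$ then fit in $Y$. Pack the final jobs against $c$, in increasing order of $D_j'$. Pack the initial jobs against $c'$, in increasing order of $R_j$. Place the inner jobs in between.

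Let $j$ be a final job, so that $R_j\le c$. All kept intervals $W'$ of $j$ and of the final jobs before it lie in $[c,D_j']$. By the rescaled (12), these jobs have total size at most $13(D_j'-c)$. The slot of $j$ therefore ends by $D_j'$.

An initial job has $D_j'\ge c'$, and the same argument on $[R_j,c']$ shows that its slot starts no earlier than $R_j$. An inner job has $Y\subseteq[R_j,D_j']$. This proves properties 1 and 2. ∎

### Proof of Lemma 3

Only the tails of jobs in $S$ are considered here. For $i\in S$, let $Z(i)$ be the zone used to define $K_i$. Write $p_k=p_{kZ(k)}$ for every job $k$.

Give each $j\notin S$ the key $b_j$, and each $i\in S$ the key $D_i$. For $i\in S$, put $r_i=r_j$ if $D_i$ is interior to the slot of $j$, and put $r_i=D_i$ if it is interior to no slot. Renumber the jobs by increasing key, placing slots before tails in a tie.

If $h\le l$, then the slot or tail of $l$ begins no earlier than $r_h$. For $l\in S$, this holds because $r_h$ is at most the key of $h$, which is at most $D_l$. For $l\notin S$ and $h<l$, the key of $h$ is less than $b_l$. Either it is at most $r_l$, or it is interior to the slot of $l$. In the latter case, $h\in S$ and $r_h=r_l$.

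Define

$$T_1=r_1,\qquad T_k=\max\{r_k,T_{k-1}+p_{k-1}\}.$$

The intervals $(T_k,T_k+p_k)$ are disjoint. For each $k$, there is $h\le k$ such that

$$T_k=r_h+p_h+\dots+p_{k-1}. \tag{13}$$

Each $p_l$ is five sixths of the length of a slot or one sixth of the length of a tail. By property 1, any set of jobs whose slots and tails lie in $[r_h,t]$ satisfies

$$\sum_lp_l\le\big(\tfrac56+\tfrac16\big)(t-r_h)=t-r_h. \tag{14}$$

Write $Z(k)=[\lambda,\lambda']$, and suppose first that $k\in S$. All earlier slots and tails end by $D_k$. By (13) and (14), $r_k\le T_k\le D_k$. A slot with $D_k$ in its interior lies in $Z(k)$, so $r_k\ge\lambda$. Since $D_k<\lambda'$, (5) gives $\lambda\ge R_k$. Thus $T_k$ lies in both $Z(k)$ and the window of $k$, and $P_k(T_k)\le p_k$. Moreover,

$$[T_k,T_k+p_k]\subseteq[\lambda,D_k]\cup K_k\subseteq G.$$

Suppose next that $k\notin S$. If $b_k$ is interior to a tail, let $t$ be the right end of that tail. Otherwise, let $t=b_k$. Properties 2 and 3 give $t\le D_k'$. Also, $t\le\lambda'+6\theta$ and $[r_k,t]\subseteq G$.

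The slots and tails of jobs $h,\dots,k$ all end by $t$. By (13) and (14), $[T_k,T_k+p_k]\subseteq[r_k,t]$. Hence $T_k\in[R_k,D_k]\cap[\lambda,\lambda'+6\theta]$, and again $P_k(T_k)\le p_k$.

Since $G$ is disjoint from $\mathcal I$, the schedule is feasible. ∎

### Proof of Lemma 4

We omit the index $j$, except in $\theta_j$. Comparing $u$ with the two extreme inputs shows that $T$ exists and lies in $[R,D]$. Write $y=y^-(\cdot,u)$, so that $y(T)\le\alpha$.

Let $T<t<T+42P^*(T)$. Then $y^+(t,u)>\alpha$, and it remains to prove $y(t)<\tilde\beta$. Assumption 2 gives $y(t)<\alpha+42\theta_jv_{\max}$, which is the first bound in (3).

For the second bound, we may assume that $a$ and $\ell$ are finite. Put $\Delta=42\theta$. Choose $T'\in[R,D]$ with $|T'-T|\le\Delta$ such that $P=P(T')$ satisfies $t<T+42P$.

There is an input $u'$ with $y^+(T',u')=\alpha$ such that $u'\ge u$ if $T'\le T$, and $u'\le u$ if $T'>T$. To obtain it, interpolate linearly between $u$ and $u_{\max}$ in the first case, or between $u$ and $u_{\min}$ in the second, and apply the intermediate value theorem.

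Put $z=y^-(\cdot,u')$, $\sigma=\dot y(T)$, and $\sigma'=\dot z(T')$. Both $\dot y$ and $\dot z$ are nonnegative and $a$-Lipschitz. The definitions of $\ell$ and $P$ give $z(T')\ge\beta-\ell$ and $z(T'+P)\le\beta$. Therefore

$$\sigma'P\le\ell+\tfrac12aP^2. \tag{15}$$

We claim that

$$\sigma\le2\sigma'+\tfrac52a\Delta+\ell/\Delta. \tag{16}$$

If $T'\le T$, Assumption 1 gives $\sigma\le\dot y(T')+a\Delta\le\sigma'+a\Delta$, and (16) follows.

If $T'>T$, let $g=y-z$. Then $g(0)=\dot g(0)=0$, and $\dot g$ is nonnegative and $2a$-Lipschitz. In particular, $\dot g(T)\le2aT$. We obtain the Landau-type inequality

$$g(T)\ge\int_0^{\dot g(T)/(2a)}\big(\dot g(T)-2as\big)\,ds=\frac{\dot g(T)^2}{4a}.$$

On the other hand,

$$g(T)=y(T)-z(T')+\int_T^{T'}\dot z(s)\,ds\le\ell+\sigma'\Delta+\tfrac12a\Delta^2.$$

Combining the two estimates gives

$$\dot g(T)\le2\sqrt{a\,g(T)}\le\frac{g(T)}\Delta+a\Delta\le\frac\ell\Delta+\sigma'+\tfrac32a\Delta.$$

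Since $\sigma=\dot z(T)+\dot g(T)$ and $\dot z(T)\le\sigma'+a\Delta$, this proves (16).

Multiply (16) by $P\le\theta$ and use (15). This gives

$$\sigma P\le\big(2+\tfrac1{42}\big)\ell+aP^2+105\,a\theta P.$$

Finally, $P\le\theta_j\le\theta$, so

$$y(t)-\alpha\le42\,\sigma P+\tfrac12a(42P)^2\le85\,\ell+5334\,a\theta_j\theta<85\,\ell+5400\,a\theta_j\theta.\qquad∎$$
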